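# Necessary and Sufficient Conditions for Passive Rendering of Nonlinear Memoryless Environments with Velocity-Sourced Series Elastic Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact passivity conditions for velocity-sourced impedance control of series elastic actuators are known for several linear virtual environments, whereas walls, contact models and textures are nonlinear. For the standard continuous-time model with two PI loops and positive gains, we derive *necessary and sufficient conditions* for every memoryless torque law in end-effector position and velocity that meets a mild regularity assumption. The only passive laws are the null impedance and the linear springs found by Tosun and Patoglu. In particular, no stabilizing gains make a virtual wall passive. We then analyze two remedies. For springs whose slopes lie in a nonnegative interval with a passively renderable midpoint, we determine the worst-case end-effector damping needed for passivity within a factor of 8/3. For Lipschitz springs whose potential is bounded below and whose largest slope is less than the physical stiffness, we give exact passivity conditions when the spring is evaluated from the motor position.

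## I. Introduction

A robot in physical contact with a person must remain stable although the dynamics of that person are largely unknown. The usual way to achieve this is to make the robot passive at its interaction port [1].

Series elastic actuation (SEA) is widely used for such interactions [2]. A spring between the motor and the end-effector measures torque and absorbs impacts. A common controller is velocity-sourced impedance control (VSIC) [3]. A virtual environment supplies the reference of a PI torque loop, which in turn commands a PI velocity loop.

Tosun and Patoglu [4] determined exactly when this architecture passively renders a null impedance or a linear spring. Most haptic tasks need more. A virtual wall, for example, is a null impedance on one side of a boundary and a spring on the other. For such tasks, [4] suggests choosing gains that satisfy both sets of conditions. However, passivity of each mode does not account for the energy exchanged in transitions between modes.

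In this paper, we remove the linearity assumption on the environment. Our contributions are as follows.

1. For positive gains, we characterize passivity over all regular memoryless environments, including discontinuous and velocity-dependent ones (Proposition 1). Only the linear cases of [4] are passive.
2. We show that the obstruction to nonlinear springs evaluated at the end-effector persists for any number of joints, under every proper, stabilizing linear controller that tracks constant torques (Proposition 2).
3. We find, within a factor of 8/3, the end-effector damping that makes all springs with slopes in $[k-\delta,k+\delta]$ passive. Here $0<\delta\le k$, and $k$ satisfies the linear conditions (Proposition 3).
4. We give exact conditions for nonlinear Lipschitz springs evaluated from the motor position, when the potential is bounded below and the largest slope is less than the physical stiffness (Proposition 4). With unit torque feedforward, the null impedance bounds suffice for all these springs.

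Section II reviews related work, and Section III presents the model. Section IV contains the results and proofs. Section V gives design guidelines, Section VI compares the results with earlier ones, and Section VII concludes.

## II. Related Work

Vallery *et al.* [5] gave sufficient conditions for passivity of VSIC and showed that the physical spring limits the virtual stiffness. Tagliamonte and Accoto [6] relaxed these conditions and ruled out the linear Voigt model. Calanca *et al.* [7] compared several architectures for linear impedances, including collocated ones. Tosun and Patoglu [4] obtained the exact conditions recalled in Lemma 2.

Later work treats damping in the elastic element [8], [9] and low-pass filtering [10]. Kenanoglu and Patoglu [11] proved that no causal controller lets an SEA passively render a spring stiffer than its physical spring. To our knowledge, all exact conditions previously obtained for VSIC concern linear environments.

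For rigid haptic devices, Colgate and Schenkel [12] found the physical damping needed to offset sampling, and Miller *et al.* [13] gave stability guarantees for nonlinear environments. Proposition 3 is in the same spirit, but the energy leak studied here occurs without sampling or delay.

For flexible-joint robots, Ott *et al.* [14] obtained passivity by evaluating nonlinear potentials at a static equivalent of the link position, computed from the motor position. Section IV-D uses their construction. Our contribution there is the exact passivity region under the integral action of VSIC.

The proofs also use three classical ideas: averaging of a nonlinearity by dither [15], the sector estimate behind the circle criterion [16], and an inequality of Zames–Falb type [17]. We prove the forms that we need.

## III. System Description

Let $\theta$ and $q$ be the end-effector and motor positions, and let $v=\dot\theta$. The motor has inertia $J>0$ and damping $b>0$. The physical spring has stiffness $K>0$, so the torque applied at the port is $f=K(\theta-q)$. Its reference is $u$. In the notation of [4], $f=-\tau_{SEA}$ and $u=-\tau^d$. The system is

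$$
\begin{aligned}
J\ddot q+b\dot q&=\tau_m+f,\\
\tau_m&=(P_m+I_m/s)(\omega^d-\dot q)-\rho u,\\
\omega^d&=(P_t+I_t/s)(f-u).
\end{aligned}\tag{1}
$$

Here $\rho$ is a torque feedforward gain. *Standard VSIC* has $\rho=0$, four positive gains, and $u=\varphi(\theta,v)$.

We make the following assumptions.

- As in [4], the plant is linear and its spring is lossless. Sampling, delay, saturation and load inertia are not modeled.
- The system starts with all states zero. An admissible motion is a locally Lipschitz function $\theta$ with $\theta(0)=0$.
- The environment $\varphi$ is *regular*. This means that it is Borel measurable, bounded on bounded sets, and zero at $(0,0)$. In addition, every $\theta_0$ has a side, left or right, from which $\varphi(\cdot,v)$ is continuous at $\theta_0$ for all $v$.

Every continuous law vanishing at the origin is regular. So are Coulomb friction and the unilateral spring–damper wall.

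Define

$$
\begin{gathered}
B=P_m+b,\qquad g=1+P_mP_t,\qquad \alpha=P_mI_t+P_tI_m,\\
\beta=P_tI_m^2-bI_mI_t,\qquad \eta=BP_mP_t-J\alpha,\\
M(s)=Js^2+Bs+I_m,\qquad A(s)=gs^2+\alpha s+I_mI_t .
\end{gathered}
$$

Eliminating $\tau_m$ and $\omega^d$ shows that (1) is equivalent to

$$
f-u=\frac{s^2}{A}\,\big[Mq-(1-\rho)u\big].\tag{2}
$$

For standard VSIC, substituting $q=\theta-f/K$ gives the characteristic polynomial $D=s^2M+KA$ and

$$
f=Zv+(1-sG)u,\qquad Z=\frac{KsM}{D},\qquad G=\frac{s(M+K)}{D}.\tag{3}
$$

Equivalently,

$$
q=Q_1\theta+Q_2u,\qquad Q_1=\frac{KA}{D},\qquad Q_2=-\frac{A-s^2}{D}.\tag{4}
$$

We call standard VSIC *stable* if $D$ is Hurwitz.

## IV. Passivity Analysis

The system is *passive* if the supplied energy

$$
W(t)=\int_0^t f\,v\,dt'
$$

has a finite lower bound that is independent of $t$ and of the admissible motion. For a linear system, scaling shows that this is equivalent to $W\ge0$, and hence to positive realness of the impedance.

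Necessity will mostly be proved with periodic motions. For periodic signals, $\langle x,y\rangle$ denotes the mean of $x^{\mathsf T}y$. A transfer function $H$ acts by multiplying the harmonic of frequency $w$ by $H(jw)$.

Any periodic motion can be entered from rest, and the transients of stable filters decay exponentially. Thus $W(t)=\mathcal Pt+O(1)$, where $\mathcal P=\langle v,f\rangle$ is the mean power of the periodic regime. Passivity requires $\mathcal P\ge0$.

We use the following standard form of dither averaging.

**Lemma 1.** *Let $p_i(t)$ be finitely many continuous nonnegative functions with a common period and with sum one. There are periodic, piecewise constant index functions $i_\nu(t)$ with the following properties. For any vectors $y_i,z_i$, the signals $y_{i_\nu}$ and $\sum_i p_iy_i$ have the same mean. Moreover,*

$$
\langle y_{i_\nu},Hz_{i_\nu}\rangle\longrightarrow\Big\langle\sum_i p_iy_i,\;H\sum_i p_iz_i\Big\rangle
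$$

*for every bounded Fourier multiplier $H$ that tends to zero at infinite frequency.*

*Proof.* Divide the period into $\nu$ equal cells. In each cell, assign to index $i$ an interval whose length is the integral of $p_i$ over that cell. The means then agree.

The primitive of $\mathbf 1_{\{i_\nu=i\}}-p_i$ vanishes at the cell boundaries and is $O(1/\nu)$. Hence each Fourier coefficient of the switched signals converges to that of the averaged signals. By Parseval's identity, frequencies above $\Omega$ contribute at most a constant times $\sup_{|w|>\Omega}\|H(jw)\|$, uniformly in $\nu$. Let $\nu\to\infty$ and then $\Omega\to\infty$. ∎

### A. Linear Spring Rendering

We first recall Propositions 2 and 3 of [4] in a combined form, with a short proof. Set

$$
\ell(k)=(K-k)\beta-\alpha Kk,\qquad h(k)=(K-k)\eta+KB .
$$

**Lemma 2 (Tosun and Patoglu).** *Standard VSIC with $u=k\theta$ is stable and passive if and only if*

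$$
0\le k<K,\qquad \ell(k)\ge0,\qquad h(k)\ge0,\qquad (\ell(k),h(k))\ne(0,0).\tag{5}
$$

*Proof.* The impedance is $k/s+Z-kG$. Its real part is

$$
R_k(w)=\operatorname{Re}(Z-kG)(jw)=\frac{Kw^2\,[\ell(k)+h(k)w^2]}{|D(jw)|^2}.\tag{6}
$$

When $D$ is Hurwitz, passivity is therefore equivalent to $k,\ell,h\ge0$.

By Routh's criterion, $D$ is Hurwitz exactly when $\xi=B\beta+\alpha K(\eta+B)>0$. Direct expansion gives

$$
B\ell(k)+\alpha Kh(k)=(K-k)\xi .
$$

Thus (5) implies $\xi>0$. Conversely, $\xi>0$ and $\ell,h\ge0$ imply $k\le K$. Since $\ell(K)<0$, we have $k<K$, and so $\ell$ and $h$ cannot both vanish. ∎

### B. General Memoryless Environment Rendering

**Proposition 1.** *Let $\varphi$ be regular. Standard VSIC with $u=\varphi(\theta,v)$ is stable and passive if and only if $\varphi(\theta,v)=k\theta$ for all $(\theta,v)$, where $k$ is a constant satisfying (5).*

We prove this in steps. The first concerns position-dependent laws and does not depend on the cascaded architecture.

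**Proposition 2.** *Consider $N\ge1$ joints with $f=K(\theta-q)$, where $K$ is a positive diagonal matrix, and with port power $f^{\mathsf T}v$. Suppose that*

$$
q=Q_1\theta+Q_2u,
$$

*where $Q_1,Q_2$ are stable real rational matrices that are $O(s^{-2})$ at infinity, and $\det Q_2\not\equiv0$. Let $u=\varphi(\theta)$, where $\varphi:\mathbb R^N\to\mathbb R^N$ is Borel measurable and bounded on bounded sets. If the system is passive, then $\varphi$ is affine.*

The hypotheses hold for (4) when $D$ is Hurwitz. They also hold for every proper, stabilizing, finite-dimensional linear time-invariant controller with inputs $\theta,q,\dot q,f,u$ that tracks constant torques. Indeed, the motor inertia gives the decay at infinity, and tracking gives $Q_2(0)=-K^{-1}$.

*Proof.* Put $H_i=sQ_i$. These matrices are strictly proper and vanish at $s=0$. Integration by parts gives

$$
\mathcal P=\langle K\theta,\dot q\rangle=\langle K\theta,\;H_1\theta+H_2u\rangle.\tag{7}
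$$

The right side is continuous in $(\theta,u)$ with respect to the $L^2$ norm. It is unchanged when constants are added to either signal.

Suppose that $\varphi$ is not affine. Then there are $y_1,y_2$ and $\lambda\in(0,1)$ such that, with $y_3=\lambda y_1+(1-\lambda)y_2$,

$$
\Delta=\lambda\varphi(y_1)+(1-\lambda)\varphi(y_2)-\varphi(y_3)\ne0 .
$$

Choose $w>0$ and a real vector $\zeta$ such that $\kappa=\zeta^{\mathsf T}KH_2(jw)\Delta\neq0$. Choose $\vartheta$ with $\kappa e^{j\vartheta}=-|\kappa|$. Set $y_4=\zeta$ and $y_5=0$. For $0<\mu\le1$, define nonnegative weights by

$$
\begin{aligned}
5(p_1,p_2,p_3)&=(1,1,1)+(\lambda,1-\lambda,-1)\cos(wt+\vartheta),\\
5(p_4,p_5)&=(1,1)+\mu(1,-1)\cos wt .
\end{aligned}
$$

Up to additive constants, the averaged signals are

$$
\begin{aligned}
\sum_i p_iy_i&=\tfrac{\mu}{5}\,\zeta\cos wt,\\
\sum_i p_i\varphi(y_i)&=\tfrac15\,\Delta\cos(wt+\vartheta)+\tfrac{\mu}{5}\,[\varphi(\zeta)-\varphi(0)]\cos wt .
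\end{aligned}
$$

On this pair, the right side of (7) equals $-\mu|\kappa|/50+O(\mu^2)$. Fix $\mu$ small enough that it is negative. By Lemma 1, it is also negative on the pair $(y_{i_\nu},\varphi(y_{i_\nu}))$ for some $\nu$.

Finally, replace each jump of $y_{i_\nu}$ by a short ramp. This changes both $\theta$ and $\varphi(\theta)$ by bounded amounts on a set of arbitrarily small measure. We obtain a periodic Lipschitz motion with $\mathcal P<0$. ∎

Physically, rapid vibration of the end-effector costs almost no energy, because the spring is lossless and the motor barely follows. A nonlinear environment rectifies this vibration into a slow torque command, from which work can be extracted.

*Proof of Proposition 1.* Sufficiency is Lemma 2. For necessity, assume stability and passivity.

*Part I: the law is affine in velocity.* Fix $\theta_0$ and put $\gamma(v)=\varphi(\theta_0,v)$. Let $y$ be a $2\pi$-periodic step function with zero mean, and let $x$ be a primitive of $y$. Choose the integration constant so that $\theta_0+\varepsilon x$ lies on the side of continuity of $\theta_0$ for $\varepsilon>0$.

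Apply the motion $\theta(t)=\theta_0+\varepsilon x(t/\varepsilon)$. In rescaled time, the reference is $u_\varepsilon=\varphi(\theta_0+\varepsilon x,y)$. By bounded convergence, $u_\varepsilon\to\gamma(y)$ in $L^2$. Equation (7) becomes

$$
\frac{\mathcal P}{K\varepsilon^2}=\langle x,H_1(s/\varepsilon)x\rangle+\langle x,\varepsilon^{-1}H_2(s/\varepsilon)u_\varepsilon\rangle .
$$

By (4), $|H_i(jw)|\le C/|w|$, so the first term tends to zero. At each harmonic $n\neq0$, the multiplier in the second term is bounded by $C/|n|$ and tends to $-(P_mP_t/J)/(jn)$.

Let $\Lambda$ be the multiplier equal to $n^{-2}$ for $n\ne0$ and to zero for $n=0$. The expression above then tends to $-(P_mP_t/J)\langle y,\Lambda\gamma(y)\rangle$. Hence

$$
\langle y,\Lambda\gamma(y)\rangle\le0\quad\text{for every zero-mean step function }y.\tag{8}
$$

Suppose that $\gamma$ is not affine. Then its graph contains three noncollinear points with abscissas $v_1<v_2<v_3$ and $v_1<0<v_3$. The interior of their triangle contains a point $(0,\gamma_0)$. For small $r>0$, it therefore contains the curve $(r\cos t,\;\gamma_0+r\cos t)$.

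Apply Lemma 1 to the barycentric coordinates of this curve. It gives zero-mean step functions for which the left side of (8) tends to $r^2/2>0$, a contradiction. Thus $\gamma$ is affine, and (8) shows that its slope is nonpositive. Since $\theta_0$ was arbitrary,

$$
\varphi(\theta,v)=\varphi_0(\theta)-d(\theta)v,\qquad d\ge0 .
$$

*Part II: the velocity term vanishes.* Apply $\theta(t)=x(\varepsilon t)$ with $x(t)=r\sin t$. Since $D(0)=KI_mI_t>0$, we have $Z(j\varepsilon)=O(\varepsilon)$ and $j\varepsilon G(j\varepsilon)=O(\varepsilon^2)$. Only the first harmonic contributes to the mean power, and $\langle x',\varphi_0(x)\rangle=0$. Therefore (3) gives

$$
\mathcal P=-\varepsilon^2\langle x',d(x)x'\rangle+O(\varepsilon^3).
$$

Passivity forces $d=0$ almost everywhere on $[-r,r]$, for every $r$. The function $d(\theta)=\varphi(\theta,0)-\varphi(\theta,1)$ is continuous from at least one side at every point, so $d\equiv0$.

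*Part III: the remaining spring is linear.* By Proposition 2, $\varphi_0$ is affine. Since $\varphi_0(0)=0$, it equals $k\theta$. Lemma 2 gives (5). ∎

### C. Nonlinear Spring Rendering with End-Effector Damping

Now add a physical damper $b_e\ge0$ between the end-effector and the ground. The port torque becomes $f+b_ev$, and the controller is unchanged.

Let $\mathcal S(k,\delta)$ be the set of Lipschitz springs $\varphi(\theta)$ with $\varphi(0)=0$ and $|\varphi'-k|\le\delta$ almost everywhere. The wall $K_d\max(\theta,0)$ belongs to $\mathcal S(K_d/2,K_d/2)$. Using (3) and (6), define

$$
b_0=\frac12\max_{w>0}\Big[\sqrt{R_k(w)^2+\delta^2|G(jw)|^2}-R_k(w)\Big].\tag{9}
$$

**Proposition 3.** *Consider standard VSIC. Let $k$ satisfy (5), and let $0<\delta\le k$.*

*(a) If $b_e\ge2b_0$, every spring in $\mathcal S(k,\delta)$ is rendered passively, with $W\ge0$.*

*(b) If $b_e\le\frac34b_0$, some spring in $\mathcal S(k,\delta)$ is not rendered passively.*

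*(c) If $\ell(k)>0$ and $h(k)>0$, then, as $\delta\to0$ with the other parameters fixed,*

$$
b_0\sim\frac14\left(\frac{J^2\delta^4}{K\,h(k)}\right)^{1/3}.
$$

*Proof.* Write $R=R_k\ge0$. The function in (9) is continuous and positive, and it tends to zero as $w\to0$ and as $w\to\infty$. Its maximum is therefore attained. Moreover, $b_0$ is the least positive number such that

$$
\delta^2|G(jw)|^2\le4b_0\,(R(w)+b_0)\quad\text{for all }w.\tag{10}
$$

Let $\Phi(\theta)=\int_0^\theta\varphi$, which is nonnegative because $\delta\le k$. Let $z=\frac{d}{dt}[\varphi(\theta)-k\theta]$, so that $|z|\le\delta|v|$ almost everywhere. Fix a final time $t_1$, and set $v=z=0$ after it. By (3) and causality,

$$
\begin{aligned}
W(t_1)&=\Phi(\theta(t_1))+\mathcal E(v,z),\\
\mathcal E(v,z)&=\int_0^\infty v\,\big[(Z-kG+b_e)v-Gz\big]\,dt .
\end{aligned}\tag{11}
$$

Since $Z$ and $G$ are stable and proper, $\mathcal E$ is continuous on $L^2\times L^2$.

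*Sufficiency (a).* By (10), the Fourier transforms satisfy

$$
|G||\hat v||\hat z|\le(R+b_0)|\hat v|^2+\frac{b_0}{\delta^2}|\hat z|^2 .
$$

Parseval's identity gives

$$
\mathcal E\ge(b_e-b_0)\|v\|^2-\frac{b_0}{\delta^2}\|z\|^2\ge(b_e-2b_0)\|v\|^2\ge0 .
$$

*Necessity (b).* Let $w$ attain the maximum in (9), and evaluate $R$ and $G$ there. Put $r=\sqrt{b_0/(R+b_0)}\le1$ and $\vartheta=\arg G(jw)$. Equality holds in (10), so

$$
r\delta|G|=2b_0,\qquad Rr^2=b_0(1-r^2).
$$

Apply the velocity $v=1+r\cos wt$. Then $\theta$ is strictly increasing and unbounded. We can therefore define a piecewise linear spring in $\mathcal S(k,\delta)$ by

$$
\varphi'(\theta(t))=k+\delta\operatorname{sign}\cos(wt-\vartheta),
$$

with slope $k$ for $\theta<0$. Along this motion, $z=\delta v\operatorname{sign}\cos(wt-\vartheta)$. Moving $G$ to the other side of the inner product and using $G(0)=0$ gives

$$
\langle v,Gz\rangle=r\delta|G|\,\big\langle|\cos(wt-\vartheta)|,\;1+r\cos wt\big\rangle=\frac{4b_0}{\pi}.
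$$

Here we used that $|\cos|$ has mean $2/\pi$ and no first harmonic. Since $Z(0)=0$ as well, $\mathcal E$ grows at the mean rate

$$
b_e\Big(1+\frac{r^2}{2}\Big)+\frac{b_0(1-r^2)}{2}-\frac{4b_0}{\pi}\le\Big(\frac54-\frac4\pi\Big)b_0<0 .
$$

A sufficiently long forward motion thus makes $\mathcal E$ as negative as desired.

After such a motion, of length $L$, return to $\theta=0$ at constant speed $\mu$. The added parts of $v$ and $z$ have squared $L^2$ norms at most $\mu L$ and $\delta^2\mu L$. For small $\mu$, they change $\mathcal E$ arbitrarily little. At the end $\Phi=0$, so (11) shows that $W$ is unbounded below.

*Asymptotics (c).* As $w\to\infty$, we have $R\sim(Kh/J^2)w^{-4}$ and $|G|^2\sim w^{-2}$. For the model functions $R=c_1w^{-4}$ and $|G|^2=c_2w^{-2}$, inequality (10) is quadratic in $w^{-2}$. Its discriminant gives the least solution $\frac14(c_2^2\delta^4/c_1)^{1/3}$. Equality occurs at a frequency of order $\delta^{-1/3}$, which tends to infinity.

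On any fixed interval $(0,\Omega]$, the ratio $|G|^2/R$ is bounded because $\ell,h>0$. That interval therefore requires only a value of order $\delta^2$, which is $o(\delta^{4/3})$. For large $\Omega$, the true functions on $[\Omega,\infty)$ lie between model functions whose constants are arbitrarily close to $c_1=Kh/J^2$ and $c_2=1$. The expression in (9) is decreasing in $R$ and increasing in $|G|$, so (c) follows. ∎

### D. Nonlinear Spring Rendering from the Motor Position

The second remedy needs no added damping. In this subsection, $\varphi(\theta)$ is a Lipschitz spring with potential $\Phi(\theta)=\int_0^\theta\varphi$, and

$$
\varphi(0)=0,\qquad \operatorname{ess\,sup}\varphi'<K,\qquad \inf\Phi>-\infty.\tag{12}
$$

The map $\theta\mapsto\theta-\varphi(\theta)/K$ is an increasing bijection with a Lipschitz inverse $\bar\theta$. Following [14], we use the reference

$$
u=\psi(q):=\varphi(\bar\theta(q)).\tag{13}
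$$

If at least one integral gain is positive, then $f=u$ at any equilibrium. This gives $\theta=\bar\theta(q)$ and $f=\varphi(\theta)$, so the desired static law is rendered exactly.

**Proposition 4.** *Let $P_m,P_t>0$, let $I_m,I_t\ge0$ be not both zero, and let $\rho\in\mathbb R$. Let $\varphi$ be a nonlinear Lipschitz spring satisfying (12), rendered by (1) and (13).*

*(a) If both integral gains are positive, the system is passive if and only if*

$$
\rho=1\quad\wedge\quad J\le\frac{Bg}{\alpha}\quad\wedge\quad b\le\frac{P_tI_m}{I_t}.\tag{14}
$$

*(b) If exactly one integral gain is positive, the system is passive if and only if*

$$
J\le\frac{Bg}{\alpha}\quad\wedge\quad(1-\rho)K\varphi'\le I_m(K-\varphi')\ \text{ almost everywhere}.\tag{15}
$$

The necessity of $\rho=1$ in (a) comes from a second energy leak, which occurs in arbitrarily slow motions.

**Lemma 3.** *Let $Y,S$ be real rational functions without poles on the imaginary axis, with $\operatorname{Re}Y$ and $S$ bounded on that axis. Suppose that $Y(0)=0$ and $S(s)=ms^2+O(s^3)$ near zero, where $m\ne0$. If $\psi$ is continuous and not affine, then some smooth periodic $x$ satisfies*

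$$
\langle\dot x,\;Y\dot x-S\psi(x)\rangle<0 .
$$

*Proof.* The even function $\operatorname{Re}Y(jw)$ vanishes at zero. Thus, for all real $w$,

$$
|\operatorname{Re}Y(jw)|\le Cw^2,\qquad |S(jw)+mw^2|\le C|w|^3 .
$$

For a smooth $2\pi$-periodic $x$, the expression in the lemma evaluated on $x(\varepsilon t)$ is therefore

$$
-m\varepsilon^3\langle x''',\psi(x)\rangle+O(\varepsilon^4).
$$

Time reversal changes the sign of $\langle x''',\psi(x)\rangle$. It suffices to find an $x$ for which this number is nonzero.

Suppose that it vanishes for every $x$. Averaging over constant shifts of $x$ shows that the same holds for every mollification $\tilde\psi$ of $\psi$. Two integrations by parts give

$$
0=\langle x''',\tilde\psi(x)\rangle=\tfrac12\langle(x')^3,\tilde\psi''(x)\rangle .
$$

Take $x=x_0+\mu(\sin t+\frac12\sin2t)$, for which the mean of $(x')^3$ is $3\mu^3/4$. Dividing by $\mu^3$ and letting $\mu\to0$ gives $\tilde\psi''(x_0)=0$. All mollifications are therefore affine. So is their limit $\psi$, a contradiction. ∎

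*Proof of Proposition 4.* The closed loop is globally Lipschitz in its state, so solutions exist and are unique. Put $e=f-u$ and $\Psi(q)=\int_0^q\psi$. Since $v=\dot q+\dot f/K$,

$$
W=\frac{f^2}{2K}+\Psi(q)+\int_0^te\,\dot q\,dt'.\tag{16}
$$

A change of variables gives $\Psi(q)=\Phi(\bar\theta)-\varphi(\bar\theta)^2/(2K)$. This is the maximum of the concave function $\theta\mapsto\Phi(\theta)-K(\theta-q)^2/2$. Hence $\Psi(q)\ge\Phi(q)\ge\inf\Phi$. For sufficiency, it is enough to show that the integral in (16) is nonnegative.

For necessity, we may prescribe any smooth $q$ that vanishes near $t=0$ and is eventually periodic. Indeed, $s^2/A$ is proper and, after cancellation, stable. Equation (2) therefore determines a locally Lipschitz $f$, and the admissible motion $\theta=q+f/K$ produces this $q$. By (2) and (16), its mean power is

$$
\mathcal P=\Big\langle\dot q,\;Y\dot q-(1-\rho)\frac{s^2}{A}\psi(q)\Big\rangle,\qquad Y=\frac{sM}{A}.\tag{17}
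$$

*Part I: two integrators.* Here $A$ is Hurwitz, $Y(0)=0$, and

$$
\operatorname{Re}Y(jw)=\frac{w^2\,[\beta+(Bg-J\alpha)w^2]}{|A(jw)|^2}.\tag{18}
$$

The graph of $\psi$ is an invertible linear image of the graph of $\varphi$, so $\psi$ is not affine. If $\rho\neq1$, Lemma 3 with $m=(1-\rho)/(I_mI_t)$ gives $\mathcal P<0$. Thus passivity requires $\rho=1$. Sinusoidal $q$ then requires (18) to be nonnegative for all $w$, which gives the two inequalities in (14).

Conversely, under (14) we have $e=Y\dot q$. The function $Y$ is the sum of $(J/g)s$ and a stable proper function with nonnegative real part. Hence $\int_0^t e\dot q\ge0$.

*Part II: one integrator.* Put $a=\alpha/g$ and $\chi(q)=I_mq-(1-\rho)\psi(q)$. Substituting $q=\theta-\varphi(\theta)/K$ shows that (15) holds exactly when $B\ge aJ$ and $\chi$ is nondecreasing. Equation (2) becomes

$$
ge=J\ddot q+(B-aJ)\frac{s}{s+a}\,\dot q+\frac{s}{s+a}\,\chi(q).\tag{19}
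$$

For necessity, take $q=q_0+\mu\sin wt$ in the periodic regime, where $\chi$ is differentiable at $q_0$. Then

$$
\lim_{\mu\to0}\frac{2g\mathcal P}{\mu^2w^2}=\frac{(B-aJ)w^2+a\chi'(q_0)}{w^2+a^2}.
$$

Nonnegativity for all $w$ gives $B\ge aJ$ and $\chi'(q_0)\ge0$. Since $\chi$ is Lipschitz, it is nondecreasing.

For sufficiency, the first two terms of (19) are positive real operators applied to $\dot q$. The third term equals $\chi(q)-y$, where $\dot y=a(\chi(q)-y)$ and $y(0)=0$.

Suppose first that $\chi$ is an increasing bijection. By Young's inequality,

$$
V=\int_0^q\chi+\int_0^y\chi^{-1}-qy\ge0 .
$$

Also $V=0$ initially, and

$$
\dot V=(\chi(q)-y)\dot q-a\,\big(q-\chi^{-1}(y)\big)\big(\chi(q)-y\big)\le(\chi(q)-y)\dot q .
$$

Hence $\int_0^t(\chi(q)-y)\dot q\ge0$. For a fixed signal $q$, this integral is linear in $\chi$. Applying the inequality to $\chi(q)+\mu q$ and letting $\mu\downarrow0$ covers every nondecreasing $\chi$. ∎

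**Remarks.**

- Damping across the series spring cannot replace the grounded damper of Proposition 3. Suppose that $f=(K+B_fs)(\theta-q)$ is fed back, all four gains are positive, $\rho=0$, and the loop is stable. Then (3) holds with $K+B_fs$ in place of $K$. Lemma 3 applies with $Y=Z$, $S=sG$ and $m=(I_m+K)/(KI_mI_t)$. Thus no continuous nonaffine spring $u=\varphi(\theta)$ is passive.
- The sufficiency proofs in Proposition 4 also apply to linear springs.
- Proposition 4 concerns passivity alone, so it admits lossless boundary cases. Lemma 2 excludes these by requiring $D$ to be Hurwitz.

## V. Design Guidelines

### A. Rendering from the End-Effector Position

Gain tuning alone cannot make a nonlinear spring passive, so the design must account for the damping at the end-effector. For a nondecreasing Lipschitz spring, let $k$ and $\delta$ be the midpoint and half-width of its range of slopes. Choose gains satisfying (5), and check that $b_e\ge2b_0$. This check requires one frequency sweep.

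### B. Rendering from the Motor Position

With two integrators, use (13) together with unit feedforward. The remaining conditions in (14) are the null impedance bounds and do not depend on the spring. One set of gains therefore serves all springs satisfying (12). Their slopes may be arbitrarily close to the limit $K$ established in [11]. For a wall of stiffness $0<K_d<K$, the reference is

$$
u=\frac{KK_d}{K-K_d}\max(q,0).
$$

If feedforward is unavailable, set $I_t=0$ and keep $I_m>0$. The slope condition in (15) becomes $\varphi'\le KI_m/(K+I_m)$. This is the stiffness bound of [4] for $I_t=0$, now applied to each local slope of a nonlinear spring.

## VI. Discussion

Table I compares the results with those of [4], under the hypotheses of the respective propositions.

**Table I. Passivity conditions for VSIC**

| | Environment | Implementation | Condition |
|---|---|---|---|
| [4] | Null impedance or linear spring | Standard | (5), exact |
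| Prop. 1 | Any regular $\varphi(\theta,v)$ | Standard | $\varphi=k\theta$ and (5), exact |
| Prop. 3 | All springs in $\mathcal S(k,\delta)$ | End-effector damper | Threshold between $\frac34b_0$ and $2b_0$ |
| Prop. 4 | Nonlinear spring satisfying (12) | Motor position, feedforward $\rho$ | (14) or (15), exact |

As an illustration, take the spring rendering example of [4]. In SI units, its parameters are

$$
J=0.2,\quad b=3,\quad K=250,\quad P_m=20,\quad P_t=30,\quad I_m=100,\quad I_t=5 .
$$

Every linear stiffness from 0 to about 69.5 Nm/rad is passive with these gains. Nevertheless, a wall of 50 Nm/rad is not passive, by Proposition 1.

For $k=\delta=25$, numerical evaluation of (9) gives $b_0\approx0.01$ Nm s/rad. An end-effector damping of about 0.02 Nm s/rad therefore suffices for that wall. With the same gains, motor-side evaluation and unit feedforward make every wall below 250 Nm/rad passive without a damper.

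The results have three limitations. First, Proposition 3 leaves a factor of 8/3, and its lower bound concerns the worst spring in the class. A particular wall may need less damping. Second, the treatment of velocity-dependent laws in Proposition 1 uses both integrators. Third, environments with internal states, sampling and delay are not covered.

A loss of passivity also does not imply instability with a given operator. The motions used in the necessity proofs may lie outside the range that a person can produce.

## VII. Conclusion

We have extended the exact passivity conditions for standard VSIC from the null impedance and linear springs to all regular memoryless environments. No nonlinear law in this class is passive under stabilizing gains, so the linear conditions do not certify even a virtual wall. For the classes of springs considered here, passivity can be recovered by end-effector damping, whose worst-case amount we determined within a universal factor. It can also be recovered by motor-side evaluation, for which we gave necessary and sufficient conditions.
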